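# Complexity of Equilibria in First-Price Auctions under Priority Tie-Breaking: One Order versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much randomness a tie-breaking rule needs before the equilibria of a first-price auction become hard to compute. Values are independent with piecewise-constant densities, and the bid space is finite.

If ties follow one priority order, an $\epsilon$-approximate Bayesian Nash equilibrium can be found in time polynomial in the input size and $\log(1/\epsilon)$, for any number of bidders and bids. If a coin, tossed after the bids are submitted, selects one of two priority orders, the problem is PPAD-complete for inverse-polynomial $\epsilon$. This holds for every fixed rational bias in $(0,1)$, even with i.i.d. values and the bids $\{0,1/3,2/3\}$. With only two bids, there is an FPTAS for every rule whose winning probabilities can be computed in polynomial time.

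## 1 Introduction

In a first-price auction with finitely many bids, ties occur with positive probability, so the rule that resolves them is part of the game. Chen and Peng [CP23] made this rule part of the input. They proved that finding an approximate Bayesian Nash equilibrium (BNE) with independent values is then PPAD-complete.

Their hard instances use an unusual rule. A bidder who is tied only with a distinguished *pivot* bidder receives nothing, but she may receive a positive share when a third bidder joins the tie. An additional rival can therefore help her. The instances also give each bidder a specially designed value distribution.

A familiar way to break ties is to rank the bidders, for example by seniority or by lot, and serve the first tied bidder in the ranking. Call such a rule a *priority lottery*: a distribution over orders of the bidders, independent of the bids. The uniform rule is one example and a fixed order is another. Under a priority lottery an additional rival never helps, so the rules in the reduction of [CP23] are not of this kind. This suggests the following question.

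> *Can a priority lottery make equilibrium computation hard? If so, how many orders does it need?*

We show that the answer is exactly two, assuming $\mathrm{PPAD}\not\subseteq\mathrm{FP}$. Moreover, the bidders need not differ in anything except their places in the two orders.

### 1.1 Our results

Throughout, values are independent and have piecewise-constant densities, and the bid space is finite. A *$p$-coin rule* consists of two orders $\pi,\sigma$. After the bids are submitted, it uses $\pi$ with probability $p$ and $\sigma$ otherwise.

**Theorem 1.1 (Two orders).** *Fix any rational $p\in(0,1)$. It is PPAD-complete to find an $\epsilon$-approximate BNE of an $n$-bidder first-price auction under a $p$-coin rule, for some $\epsilon=1/\mathrm{poly}(n)$. Hardness holds even when the values are i.i.d. and the bid space is $\{0,1/3,2/3\}$.*

The common value distribution is part of the input and has polynomially many pieces. To our knowledge, this is the first PPAD-hardness result for first-price auctions with i.i.d. values. Under the uniform rule, the i.i.d. case is solvable in polynomial time [FGHK26].

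**Theorem 1.2 (One order).** *If ties follow a single priority order, an $\epsilon$-approximate BNE can be found in time polynomial in the input size and $\log(1/\epsilon)$. The numbers of bidders and bids are arbitrary, and the bidders may have different distributions.*

Thus the instances of Theorem 1.1 become easy if the auctioneer announces the outcome of the coin before the bidding. The number of bids in Theorem 1.1, and in the hardness result of [CP23], also cannot be lowered unless $\mathrm{PPAD}\subseteq\mathrm{FP}$.

**Theorem 1.3 (Two bids).** *Suppose the bid space is $\{0,b\}$. Let the tie-breaking rule be any rule whose winning probabilities can be computed in polynomial time from the bidders' bid distributions. Then an $\epsilon$-approximate BNE can be found in time polynomial in the input size and $1/\epsilon$.*

None of these theorems determines the complexity of the uniform rule with asymmetric bidders and three or more bids.

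### 1.2 Related work

**First-price auction.** Monotone equilibria exist when values are continuous and bids are discrete [Ath01]. Filos-Ratsikas, Giannakopoulos, Hollender, Lazos and Poças [FGHLP23] proved PPAD-completeness for subjective priors. They also gave an algorithm for a constant number of bidders and bids.

The closest work is [CP23]. It proves hardness for asymmetric independent priors and *trilateral* rules, which specify the outcome of every two-way and three-way tie. It also gives a PTAS for the uniform rule. We borrow its idea of storing variables in narrow pieces of a density and linearizing the jumping points. Its pivot bidder and its freely chosen tie-breaking matrices are not available in our setting.

For the uniform rule, Filos-Ratsikas, Giannakopoulos, Hollender and Kokkalis [FGHK26] gave polynomial-time algorithms for i.i.d. continuous values. For i.i.d. *discrete* values, where pure equilibria may fail to exist, they showed that deciding the existence of an approximate one is NP-complete. Chen, Chen, Cui, Pires and Stockwell [CCCPS26] proved PPAD-completeness of mixed equilibria for discrete correlated values.

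**Equilibrium computation.** We reduce from the generalized circuit problem [CDT09, Rub18]. Theorem 1.2 uses the principle that total regret is convex in zero-sum polymatrix games [CCDP16]. Our contribution there is to find this structure in the auction. Cai and Daskalakis [CD11] showed that polymatrix games become hard when each edge is only strictly competitive, and our reduction exploits a similar inconsistency of scales. Theorem 1.3 uses the monotone iteration of Topkis [Top79]. Tie-breaking has also been shown to affect the complexity of Colonel Blotto games [BG26, PK26].

### 1.3 Technical overview

**One order is zero-sum.** Under a single order, a winning probability is a product of the rivals' cumulative bid probabilities. We take logarithms of the payoffs and weight each value by the logarithmic measure of its quantile. The interaction between any two bidders then telescopes to a constant. Total logarithmic regret becomes a convex function with minimum zero.

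**Two orders give an amplifier.** With three bids, a bidder is drawn to the top bid when rivals behind her choose it, and away from it when rivals ahead of her do. To first order, she responds to a weighted average of two prefix sums, one from each order. The weight of an order is the average of its posterior probabilities, given that she wins with the middle bid and given that she wins with the top bid.

We arrange that the first posterior concentrates on the order that ranks her earlier, while the second stays at the prior. Such a bidder reads a prefix sum in one order and writes a multiple of it into the other. Moving a signal to a later block multiplies its size by up to $1+p$ or $2-p$. Moving it back to the first block multiplies it by up to $1-p$, however far back that is. For $p\le 1/2$, a round trip through four blocks has gain up to
$$(1+p)^2(2-p)(1-p)\ge 3/2 .$$
This amplification lets us connect gates so weakly that they do not disturb one another.

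**One distribution for everybody.** The bidders' jumping points depend on their ranks, and we can keep the relevant ones apart. We put all the narrow pieces into a single distribution. Each bidder's jumping point can then move only through the piece intended for her.

## 2 Preliminary

**Notation.** We write $x=y\pm\epsilon$ for $|x-y|\le\epsilon$. For a closed interval $I$, $\mathsf T_I(x)$ is the point of $I$ nearest to $x$, and $|I|$ is the length of $I$.

### 2.1 Model

There are $n$ bidders and bids $0=b_0<b_1<\dots<b_m\le1$. Bidder $i$ draws her value independently from a distribution on $[0,1]$ with CDF $\Phi_i$. Its density is piecewise constant, and all data are rational. A highest bidder wins and pays her bid.

**Tie-breaking rules.** If $W$ is the set of highest bidders, then $i\in W$ wins with probability $\Gamma_i(W)$. Under a priority order $o$, the first member of $W$ wins. We write $k\succ_o i$ if $k$ is ahead of $i$ in $o$. For a $p$-coin rule, put $p_\pi=p$ and $p_\sigma=1-p$.

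**Strategies and equilibria.** As in [CP23], a strategy $s_i$ is a non-decreasing map from values to bids with $s_i(v)\le v$. It is described by its $m$ jumping points. Given a profile $s$, let $X_i(b)$ be the probability that $i$ wins if she bids $b$. Her *regret* at value $v$ is
$$\max_j\,(v-b_j)X_i(b_j)-(v-s_i(v))\,X_i(s_i(v)).$$

**Definition 2.1.** A profile is an *$\epsilon$-approximate BNE* if every bidder's expected regret is at most $\epsilon$.

One may instead require small regret at every value. Our hardness result implies hardness for that stronger notion, and our algorithms extend to it by [CP23, Lemma 2.4]. The following standard fact is proved in the appendix.

**Lemma 2.2.** *Finding an $\epsilon$-approximate BNE under a $p$-coin rule is in PPAD.*

## 3 PPAD-hardness

We prove Theorem 1.1. By exchanging the two orders we may assume $p\le1/2$. Define
$$\omega_0=\omega_2=\frac{1+p}2,\qquad \omega_1=\frac{2-p}2,\qquad \omega_3=\frac{1-p}2 .$$
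The reduction passes through the following problem.

**Definition 3.1 (Two-track system).** A system of size $M$ has four lists $L_0,\dots,L_3$, indexed modulo 4, each containing $M$ *agents*. An agent is either *private* and occurs in one list, or is a *$j$-link* and occurs in $L_j$ and $L_{j+1}$. The two *tracks* are the concatenations $L_0L_2$ and $L_1L_3$.

Each agent $i$ has a slope $\gamma_i\in[M^{-2},19/10]$, an offset $\theta_i\in\{0,1\}$, and an interval $I_i\subseteq[-M^2,M^2]$ of positive length. For a real vector $e$ indexed by agents and for $i\in L_j$, let $S_i^j$ be the sum of $e_k$ over the agents preceding $i$ on the track containing $L_j$. Set
$$u_i=\begin{cases}S_i^j&\text{if $i$ is private in }L_j,\\ \omega_jS_i^j+(1-\omega_j)S_i^{j+1}&\text{if $i$ is a $j$-link.}\end{cases}$$
A *solution* is a vector $e$ such that
$$e_i=\mathsf T_{I_i}(\theta_i-\gamma_iu_i)\pm M^{-4}\quad\text{for every agent } i.$$

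Section 3.1 turns a system into an auction. Section 3.2 shows that approximate equilibria of the auction give solutions. Section 3.3 shows that finding a solution is PPAD-hard. We assume that $M$ is sufficiently large. Constants in $O(\cdot)$ may depend on $p$.

### 3.1 Construction of first-price auctions

**Bidders and tie-breaking rule.** Every agent is a bidder. Let $g=10M\lceil\log_2M\rceil$. We add four blocks $Z_0,\dots,Z_3$ of $M$ new bidders each, four blocks $C_0,\dots,C_3$ of $g$ new bidders each, and a block $H$ of $M^9g$ new bidders.

Let $R_\pi$ list the private agents of $L_0,L_2$, and let $R_\sigma$ list those of $L_1,L_3$. Every link occurs once on each track, so $|R_\pi|=|R_\sigma|$. The two orders, from first to last, are
$$\begin{array}{c|cccccccccccc}
\pi& Z_0&Z_2&C_0&L_0&C_1&Z_1&C_2&L_2&C_3&Z_3&H&R_\sigma\\
\sigma& Z_1&Z_3&C_0&Z_0&C_1&L_1&C_2&Z_2&C_3&L_3&H&R_\pi
\end{array}$$
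The number of bidders satisfies $M^{10}\le n\le M^{11}$. The first bidder of $C_0$ is the *balancer*, denoted $*$. The agents and the balancer are *active*.

Let $a_i^o$ be the number of bidders ahead of $i$ in $o$, her *rank*, and let $a_i=\min(a_i^\pi,a_i^\sigma)$. The layout has two properties.

* **(P1)** The two ranks of a bidder are equal or differ by at least $g$. For a private agent they differ by at least $|H|$.
* **(P2)** If $i$ is active, then $a_i\le 6M+4g$, and $a_k\ne a_i$ for all $k\ne i$.

For (P2), note that the bidder opposite a position of $L_j$ belongs to $Z_j$, so her smaller rank is below $2M$. The balancer has the same position in both orders.

**Parameters.** The bid space is $\{0,1/3,2/3\}$. Let
$$t=1-M^{-10},\qquad \eta=n^{-6},\qquad z=\rho t,$$
where $\rho\in[1-2/M,\,1-1/M]$ is chosen in Lemma 3.2. We have
$$\rho^g\le M^{-10},\quad t^{|H|}\le M^{-10},\quad t^{6M+4g}\ge1-M^{-8},\quad t^n\rho^{6M+4g}\ge M^{-O(1)}. \tag{1}$$

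For $\mathbf t=(t_1,\dots,t_n)\in(0,1]^n$, define
$$U_i(\mathbf t)=\sum_{o}p_o\prod_{k\succ_o i}t_k,\qquad V_i(\mathbf t)=\sum_op_o\,z^{a_i^o}\prod_{k\prec_o i}t_k,\qquad r_i=\frac{V_i}{U_i}.$$
If every bidder $k$ bids $0$ with probability $z$ and at most $1/3$ with probability $t_k$, then $U_i=X_i(2/3)$ and $V_i=X_i(1/3)$. When $r_i<1$, put $d_i=r_i/(3(1-r_i))$. Then
$$(v-\tfrac23)U_i-(v-\tfrac13)V_i=(U_i-V_i)(v-\tfrac23-d_i), \tag{2}$$
so $2/3+d_i$ is the value at which $i$ is indifferent between the two positive bids.

Let $Q=\{\mathbf t:|t_k-t|\le n^{-5}\text{ for all }k\}$. A bar denotes evaluation at the center of $Q$. Thus
$$\bar r_i=t^{n-1}\,\frac{\sum_op_o\rho^{a_i^o}}{\sum_op_ot^{a_i^o}}\le t^{n-1}\le M^{-10}. \tag{3}$$
On $Q$, each term of $U_i$ and $V_i$ stays within a factor $1\pm O(n^{-4})$ of its value at the center. Hence so do $r_i$ and $d_i$.

**Lemma 3.2 (Separation).** *In polynomial time one can find a rational $\rho$ such that $|\ln\bar d_i-\ln\bar d_k|\ge n^{-3}/2$ for every active $i$ and every $k\ne i$.*

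*Proof.* By (3), the derivative of $\ln\bar r_k$ with respect to $\ln\rho$ is the mean of the two ranks of $k$, with weights proportional to $p_o\rho^{a_k^o}$. If the ranks differ by $\Delta$, this mean lies in $[a_k,\ a_k+\Delta\rho^\Delta/p]$. By (P1), either $\Delta=0$ or $\Delta\rho^\Delta\le\Delta e^{-\Delta/M}\le gM^{-10}$. So the mean lies in $[a_k,a_k+1/2]$.

By (P2), for active $i$ and $k\neq i$, the function $\ln\bar r_i-\ln\bar r_k$ is therefore monotone in $\ln\rho$, with slope at least $1/2$ in absolute value. Consider the candidates
$$\rho=1-\frac{1+j/n^2}{M},\qquad j=0,\dots,n^2.$$
The values of the function at two candidates differ by at least $1/(2Mn^2)>2n^{-3}$. Each pair $(i,k)$ thus has $|\ln\bar r_i-\ln\bar r_k|\le n^{-3}$ for at most one candidate.

There are fewer than $n^2$ pairs. Hence for some candidate, in every pair, the larger of $\bar r_i,\bar r_k$ is at least $1+n^{-3}$ times the smaller. We find such a candidate by exact arithmetic. The same ratio bound holds for $\bar d_i,\bar d_k$, because $d/r$ increases with $r$. ∎

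**Valuation distribution.** Give the balancer $\gamma_*=1$, $\theta_*=0$ and $I_*=[-5M^3,5M^3]$. For each active $i$, let
$$c_i=\frac{\gamma_i}{2-\gamma_i}\in[M^{-2}/2,\,19],\qquad \varphi_i(y)=\mathsf T_{I_i}\big(c_iy+(1+c_i)\theta_i\big).$$
Let $Y_i$ be the interval of those $y$ for which $c_iy+(1+c_i)\theta_i\in I_i$. Its points have absolute value $O(M^4)$.

Put $\beta_k=\max I_k$ for active $k$, and $\beta_k=0$ otherwise. Define a reference point $\mathbf t^0$ by
$$t_k^0=t+\eta\beta_k+\eta\sum_{j\text{ active},\ \bar d_j<\bar d_k}|I_j| .$$
Since $\sum_j|I_j|=O(M^3)$, we have $\mathbf t^0\in Q$. For active $i$, define the interval
$$J_i=\big\{\tfrac23+d_i(\mathbf t^0)(1-\eta y):y\in Y_i\big\}\subset(\tfrac23,\tfrac34).$$
All bidders have the same distribution, with CDF $\Phi$. It spreads the following masses uniformly over the following intervals.

| Interval | Mass |
|---|---|
| $[0,1/4]$ | $z$ |
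| $[1/2,3/5]$ | $t-z$ |
| $J_i$, for each active $i$ | $\eta\lvert I_i\rvert$ |
| $[5/6,1]$ | the remainder |

The remainder is positive because $\eta\cdot O(M^3)<M^{-10}$. The piece $J_i$ has density $c_i/d_i(\mathbf t^0)$. By (1) and (P2), $d_i(\mathbf t^0)\ge V_i(\mathbf t^0)/3\ge M^{-O(1)}$. So the density is everywhere at most $M^{O(1)}$. All numbers in the construction are rationals of polynomial length.

### 3.2 Basic properties

We first check that each bidder meets only her own piece of the distribution.

**Lemma 3.3 (Own piece).** *Let $\mathbf t\in Q$. If $k$ is inactive, then $\Phi(2/3+d_k(\mathbf t))=t_k^0$. If $k$ is active and $d_k(\mathbf t)=d_k(\mathbf t^0)(1-\eta y)$, then*
$$\Phi(2/3+d_k(\mathbf t))=t_k^0-\eta\,\varphi_k(y).$$

*Proof.* We have $\ln d_k(\mathbf t)=\ln\bar d_k\pm O(n^{-4})$. Every $v\in J_j$ satisfies $\ln(v-2/3)=\ln\bar d_j\pm O(n^{-4})$. By Lemma 3.2, for active $j\neq k$, the piece $J_j$ lies entirely below $2/3+d_k(\mathbf t)$ if $\bar d_j<\bar d_k$, and entirely above it otherwise. If $k$ is active, the part of $J_k$ below this point has mass $\eta(\beta_k-\varphi_k(y))$. Adding the masses gives the claim. ∎

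Fix an $\epsilon$-approximate BNE with $\epsilon=n^{-C}$, where the constant $C$ is chosen in Lemma 3.5. Put $\xi=\sqrt\epsilon$. Call a value *good* for a bidder if her regret there is at most $\xi$. By Markov's inequality, her other values have mass at most $\xi$.

Let $z_k$ and $t_k$ be the probabilities that $k$ bids $0$ and at most $1/3$, respectively. No overbidding gives $z_k\ge z\ge 1/2$ and $t_k\ge t$. The winning probabilities are
$$X_k(\tfrac23)=U_k(\mathbf t),\qquad X_k(\tfrac13)=\sum_op_oX_k^o,\qquad\text{where } X_k^o=\prod_{j\succ_ok}z_j\prod_{j\prec_ok}t_j .$$

**Lemma 3.4 (Low bids).** *Every bidder $k$ has $X_k(0)\le12\xi$ and $X_k(1/3)=V_k(\mathbf t)\pm O(n\xi)$.*

*Proof.* Call $k$ *idle* if $z_k>z+\xi$. An idle bidder bids $0$ at some good value $v\ge1/2$. Therefore
$$X_k(1/3)\le6X_k(0)+6\xi\qquad\text{for idle }k. \tag{4}$$

Let $\Pi=\prod_jz_j$. We have $X_k(0)\le2\Pi$ for every $k$, and $X_k(0)=0$ unless $k$ is first in one of the orders. If some idle bidder $k$ is first in neither order, then $\Pi\le X_k(1/3)\le6\xi$. Otherwise $\Pi\le(z+\xi)^{n-2}\le\xi$, since $z\le1-1/M$ and $n\ge M^{10}$. This proves the first claim. By (4), every idle bidder has $X_k(1/3)\le78\xi$.

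Now fix a bidder $i$ and an order $o$. If no idle bidder is ahead of $i$ in $o$, then $p_oX_i^o$ is within $n\xi$ of the corresponding term of $V_i$. If an idle bidder $k$ is ahead of $i$, then $z_j\le t_j$ gives $X_i^o\le X_k^o/t_i\le2X_k^o$. In that case $p_oX_i^o\le156\xi$, and the corresponding term of $V_i$ lies between $0$ and $p_oX_i^o$. ∎

**Lemma 3.5 (Jumping point).** *If $C$ is a large enough constant, then $\mathbf t\in Q$, and every $k$ satisfies*
$$t_k=\Phi\big(2/3+d_k(\mathbf t)\big)\pm n^{-9}. \tag{5}$$

*Proof.* First consider a bidder with $r_k(\mathbf t)\le1/4$. Then $d_k\le1/9$ and $U_k-V_k\ge t^n/2$. Let $\nu$ be a sufficiently large constant multiple of $n\xi/t^n$.

By (2) and Lemma 3.4, at values above $2/3+d_k+\nu$ the bid $2/3$ beats the bid $1/3$ by more than $\xi$. It also beats the bid $0$ by more than $\xi$, since it yields at least $\nu t^n>13\xi$. At values in $[2/3,\ 2/3+d_k-\nu)$, the bid $1/3$ beats the bid $2/3$ by more than $\xi$. Below $2/3$, the bid $2/3$ is forbidden. Considering good values, we obtain
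$$t_k=\Phi(2/3+d_k)\pm(\xi+\nu M^{O(1)}).$$
By (1), the error is at most $n^{-9}$ for a large enough $C$. So (5) holds for this bidder. Since $2/3+d_k<5/6$, it also gives $t\le t_k\le t+n^{-5}$.

It remains to show that every bidder has $r_k\le1/4$. Comparing $V_k$ with $U_k$ term by term, and using $t_j\ge t$, gives
$$r_k(\mathbf t)\le\max_o\ \rho^{a_k^o}\prod_{j\prec_ok}t_j .$$
For $k\in H$, both ranks are at least $g$, so $r_k\le M^{-10}$. Hence $t_j\le t+n^{-5}$ for all $j\in H$.

Now take any $k$ and $o$. Either $a_k^o\ge g$, or all of $H$ is behind $k$ in $o$. In the latter case the product is at most $(t+n^{-5})^{|H|}\le2M^{-10}$. Thus $r_k\le 2M^{-10}$. ∎

Next we linearize. Assign to each active bidder $i$ weights $w_i^\pi+w_i^\sigma=1$ as follows.

* A private agent puts weight $1$ on the order in which her list appears.
* A $j$-link puts weight $\omega_j$ on the order in which $L_j$ appears.
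* The balancer has $w_*^o=p_o$.

Let $\chi_i^o(k)$ be $+1$ if $k$ is behind $i$ in $o$, and $-1$ if $k$ is ahead.

**Lemma 3.6 (Linearization).** *For active $i$ and $k\ne i$, everywhere on $Q$,*
$$\frac{\partial\ln d_i}{\partial t_k}=\sum_ow_i^o\chi_i^o(k)\pm O(M^{-8}).$$

*Proof.* Let $q_V^o$ and $q_U^o$ be the fractions of $V_i$ and $U_i$ contributed by the order $o$. Each pair of fractions sums to $1$, so
$$t_k\frac{\partial\ln r_i}{\partial t_k}=\sum_o\Big(q_V^o\,\mathbf 1[k\prec_oi]-q_U^o\,\mathbf 1[k\succ_oi]\Big)=\sum_o\frac{q_V^o+q_U^o}2\,\chi_i^o(k).$$
Also $\partial\ln d_i=(1-r_i)^{-1}\partial\ln r_i$, and both $t_k$ and $1-r_i$ equal $1\pm O(M^{-10})$. It suffices to show that $(q_V^o+q_U^o)/2=w_i^o\pm O(M^{-8})$.

Up to an error $O(n^{-4})$, we may evaluate the fractions at the center of $Q$. There $q_V^o$ is proportional to $p_o\rho^{a_i^o}$, and $q_U^o$ is proportional to $p_ot^{a_i^o}$. For the balancer, both equal $p_o$. For a private agent, (P1) and (1) show that both put mass $1-O(M^{-10})$ on the order in which her list appears.

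For a link, the ranks differ by at least $g$ and are at most $6M+4g$. By (1), $q_V$ puts mass $1-O(M^{-10})$ on the order that ranks her earlier, while $q_U^o=p_o\pm O(M^{-8})$. For $j=0,1,2$, the list $L_j$ is the earlier of her two lists. The resulting weights are $(1+p)/2$, $(2-p)/2$ and $(1+p)/2$. For $j=3$, the list $L_3$ is the later one and appears in $\sigma$, so its weight is $(1-p)/2$. These are the numbers $\omega_j$. ∎

**Lemma 3.7 (Decoding).** *The numbers $e_i=(t_i^0-t_i)/\eta$, restricted to the agents, solve the two-track system.*

*Proof.* Define $e_k$ by this formula for all bidders. By Lemmas 3.3 and 3.5, $|e_k|\le n^{-3}$ for inactive $k$, and $e_k$ is within $n^{-3}$ of $I_k$ for active $k$. Hence $\|e\|_1=O(M^3)$.

Let $i$ be active. The function $d_i$ does not depend on $t_i$. Integrating Lemma 3.6 along the segment from $\mathbf t^0$ to $\mathbf t$ gives
$$\ln\frac{d_i(\mathbf t)}{d_i(\mathbf t^0)}=-\eta\big(y_i\pm O(M^{-5})\big),\qquad y_i:=\sum_ow_i^o\sum_{k\ne i\text{ active}}\chi_i^o(k)\,e_k .$$
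Since $\eta y_i^2=O(\eta M^6)$, we have $d_i(\mathbf t)=d_i(\mathbf t^0)\big(1-\eta(y_i\pm O(M^{-5}))\big)$. The function $\varphi_i$ is $19$-Lipschitz, so Lemmas 3.3 and 3.5 yield
$$e_i=\varphi_i(y_i)\pm O(M^{-5}). \tag{6}$$

Let $E$ be the sum of $e_k$ over all agents, so $|E|\le5M^3$. Every agent is behind the balancer in both orders. Thus $y_*=E$, and (6) gives $e_*=E\pm O(M^{-5})$.

Now let $i\in L_j$, and let $o$ be the order in which $L_j$ appears. The active bidders ahead of $i$ in $o$ are the balancer and the predecessors of $i$ on her track. Therefore
$$\sum_{k\ne i\text{ active}}\chi_i^o(k)e_k=(E-e_i-S_i^j)-(e_*+S_i^j)=-2S_i^j-e_i\pm O(M^{-5}).$$
Averaging with the weights $w_i^o$ and substituting into (6), we get
$$e_i=\varphi_i(-2u_i-e_i)\pm O(M^{-5}).$$

Put $x'=\theta_i-\gamma_iu_i$. Since $(1+c_i)\gamma_i=2c_i$, we have $\varphi_i(-2u_i-x)=\mathsf T_{I_i}(x'+c_i(x'-x))$. So the function $x\mapsto x-\varphi_i(-2u_i-x)$ vanishes at $\mathsf T_{I_i}(x')$ and increases with slope at least $1$. It follows that $e_i=\mathsf T_{I_i}(x')\pm O(M^{-5})$. For large $M$, this error is at most $M^{-4}$. ∎

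### 3.3 Reduction from generalized circuit

**Definition 3.8 (Generalized circuit).** A circuit has $N$ nodes. Each node $v$ carries either a gate $G_+$ with input nodes $v_1,v_2$, or a gate $G_{1-}$ with input node $v_1$. A *$\kappa$-approximate solution* is a vector $x\in[0,1]^N$ with $x_v=\min(x_{v_1}+x_{v_2},1)\pm\kappa$ at every $G_+$ gate and $x_v=1-x_{v_1}\pm\kappa$ at every $G_{1-}$ gate.

**Theorem 3.9** ([Rub18, FGHLP23]; see also [CP23, Section 3.3]). *For some constant $\kappa>0$, finding a $\kappa$-approximate solution is PPAD-hard.*

By taking disjoint copies, we may assume that $N$ is large. Set
$$M=N^2,\qquad \zeta=M^{-4},\qquad h_k=\tfrac{19}{10}\,\omega_{k\bmod4}\in[1/3,\,19/10].$$
Any four consecutive factors $h_k$ have product
$$(19/20)^4(1+p)^2(2-p)(1-p)\ge(19/20)^4\cdot\tfrac32>\tfrac65 .$$
Here we used $(1+p)(2-p)\ge2$ and $1-p^2\ge3/4$.

Let $K$ be the least positive integer with $\Lambda:=h_0h_1\cdots h_{4K-2}\ge M$. Then $K=O(\log N)$ and $\Lambda\le14M$. Every product of consecutive factors is at least $1/27$. Hence every product of consecutive factors among $h_0,\dots,h_{4K-2}$ is $O(\Lambda)$.

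For each node $v$, we create *segments* $(v,0),\dots,(v,4K-1)$. Segment $(v,k)$ is a contiguous part of the list $L_{k\bmod4}$. A link "from" one segment "to" another occurs in both. The agents for node $v$ are as follows. Where two entries are given, the first is for $G_+$ and the second for $G_{1-}$.

| Agent | Location | $\gamma$ | $\theta$ | $I$ |
|---|---|---|---|---|
| relay, $0\le k\le4K-3$ | link from $(v,k)$ to $(v,k+1)$ | $19/10$ | $0$ | $[-M,M]$ |
| output | link from $(v,4K-2)$ to $(v,4K-1)$ | $19/10$ | $0$ or $1$ | $[0,1]$ |
| wire, for each input $v'$ of $v$ | link from $(v',4K-1)$ to $(v,0)$ | $\frac1{\omega_3\Lambda}$ or $\frac2{\omega_3\Lambda}$ | $0$ | $[-2/\Lambda,0]$ |
| inverter, only for $G_{1-}$ | private, in $(v,0)$ | $3/2$ | $0$ | $[-M,M]$ |
| reset | private, one per segment | $1$ | $0$ | $[-M^2,M^2]$ |

A segment lists its incoming links first, then its inverter if it has one, then its outgoing links, and finally its reset. Each list has $O(NK)\le M$ entries. We pad it to length $M$ with segments that consist of a reset alone. All slopes lie in $[M^{-2},19/10]$, so this is a two-track system.

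**Lemma 3.10.** *Let $e$ solve this system. Let $x_v$ be the value of the output agent of $v$, truncated to $[0,1]$. Then $x$ is an $O(1/N)$-approximate solution of the circuit.*

*Proof.* Each $e_i$ is within $\zeta$ of $I_i$. In particular, the output agent of $v$ has value $x_v\pm\zeta$.

*Resets.* The running sum along a track is at most $\zeta$ in absolute value at the start of every segment. Indeed, if this holds for one segment, then the sum just before its reset is at most $\zeta+(M-1)(M+\zeta)\le M^2$ in absolute value. The reset cancels it up to $\zeta$.

*Wires.* Consider a wire from $v'$ to $v$. In $(v',4K-1)$ it is preceded by the output agent of $v'$ and by at most $2N$ wires, each of value $O(1/\Lambda)$. In $(v,0)$ it is preceded by at most one wire. Its input is therefore $u=\omega_3x_{v'}\pm O(1/N)$. Its value is $-(x_{v'}\pm O(1/N))/\Lambda$ if $v$ has a $G_+$ gate, and $-2(x_{v'}\pm O(1/N))/\Lambda$ if $v$ has a $G_{1-}$ gate.

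*Gates.* Fix $v$. For $0\le k\le4K-2$, let $A_k$ be the running sum just before the outgoing link of $(v,k)$. An inverter multiplies the running sum by $-1/2$, up to an error $\zeta$. Hence
$$-\Lambda A_0=\begin{cases}x_{v_1}+x_{v_2}\pm O(1/N)&\text{for }G_+,\\ -x_{v_1}\pm O(1/N)&\text{for }G_{1-}.\end{cases} \tag{7}$$

*Amplification.* Relay $k$ is first in its destination segment, so its input is $\omega_{k\bmod4}A_k\pm\zeta$. Unless it is truncated, $A_{k+1}=-h_kA_k\pm O(\zeta)$. By induction,
$$A_k=(-1)^kh_0\cdots h_{k-1}A_0\pm O(k\Lambda\zeta).$$
This quantity is $O(1)$ by (7), so no relay is truncated and the induction continues.

The output agent is also first in its destination segment, and $4K-2$ is even. Thus
$$x_v=\mathsf T_{[0,1]}(\theta-\Lambda A_0)\pm O(K\Lambda\zeta),$$
where $\theta$ is its offset. Substituting (7) gives the gate constraint with error $O(1/N)$. ∎

*Proof of Theorem 1.1.* Given a circuit, build the system of Section 3.3 and then the auction of Section 3.1. Both steps take polynomial time. By Lemmas 3.7 and 3.10, an $n^{-C}$-approximate BNE gives a $\kappa$-approximate solution of the circuit once $N$ is large. Hardness follows from Theorem 3.9, and membership from Lemma 2.2. ∎

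## 4 Algorithms

### 4.1 One priority order

We prove Theorem 1.2 in four steps. Label the bidders so that the order is $1\succ2\succ\dots\succ n$. Logarithms in this section have base 2. Let $\delta=2^{-\lambda}$ be the largest power of two that is at most $\min\{b_1,\epsilon/(11n)\}$, where we assume $\epsilon\le1$.

**Step 1: Passing to logarithms.** Let $\tilde\Phi_i=\delta+(1-\delta)\Phi_i$. For $x\in[-\lambda,0]$, let $v_i(x)$ be the least $v\in[0,1]$ with $\log\tilde\Phi_i(v)\ge x$. Let $P\subset\mathbb R^{nm}$ be the polytope defined by
$$-\lambda=y_{i,0}\le y_{i,1}\le\dots\le y_{i,m}\le y_{i,m+1}=0\qquad\text{for all }i.$$
A point $y\in P$ describes the monotone profile $s$ in which bidder $i$ has jumping points $\tau_{i,j}=v_i(y_{i,j})$. We allow overbidding until Step 4. Define the affine functions
$$A_{i,j}(y)=\sum_{k<i}y_{k,j}+\sum_{k>i}y_{k,j+1}\in[-n\lambda,0].$$
Bidder $i$ wins with $b_j$ exactly when the bidders ahead of her bid less than $b_j$ and those behind her bid at most $b_j$. Since $2^{y_{k,j}}=\delta+(1-\delta)\Pr[s_k<b_j]$, with $b_{m+1}=\infty$, we have
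$$2^{A_{i,j}(y)}=X_i(b_j)\pm n\delta. \tag{8}$$

Let $\ell(x)=\log x$ for $x\ge\delta$. For $x<\delta$, let $\ell(x)=-\lambda-(n\lambda+1)(\delta-x)/\delta$. This function is increasing and concave. It satisfies $2^{\ell(x)}\ge x-\delta$ for all $x$, and $2^{\ell(x)}\le x+\delta$ for $x\ge0$. Define
$$W_{i,j}(v,y)=\ell(v-b_j)+A_{i,j}(y)\le0 .$$
If $b_j>v$, the interval $[v-b_j,v]$ has a part of length at least $\delta$ below $\delta$. Hence
$$W_{i,0}(v,y)-W_{i,j}(v,y)\ge(n\lambda+1)-n\lambda=1\qquad\text{whenever }b_j>v. \tag{9}$$

**Step 2: Convexity.** The total logarithmic regret is
$$R(y)=\sum_i\sum_{j=0}^m\int_{y_{i,j}}^{y_{i,j+1}}\Big(\max_{j'}W_{i,j'}(v_i(x),y)-W_{i,j}(v_i(x),y)\Big)\,dx\ \ge0 .$$

**Lemma 4.1.** *The function $R$ is convex on $P$, and its minimum is $0$.*

*Proof.* Consider $\sum_{i,j}(y_{i,j+1}-y_{i,j})A_{i,j}(y)$. A pair of bidders $k<i$ contributes
$$\sum_{j=0}^m\Big[(y_{i,j+1}-y_{i,j})\,y_{k,j}+(y_{k,j+1}-y_{k,j})\,y_{i,j+1}\Big]=\sum_{j=0}^m\big[y_{i,j+1}y_{k,j+1}-y_{i,j}y_{k,j}\big]=-\lambda^2 .$$
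So this sum is constant on $P$. Up to an additive constant, $R(y)$ therefore equals
$$\sum_i\int_{-\lambda}^0\max_jW_{i,j}(v_i(x),y)\,dx+\sum_i\sum_{j=1}^m\int_{y_{i,j}}^0\big[\ell(v_i(x)-b_{j-1})-\ell(v_i(x)-b_j)\big]dx . \tag{10}$$
The first part integrates maxima of affine functions, so it is convex. In the second part, each integrand is non-increasing in $x$ because $\ell$ is concave. Each of those integrals is thus convex in $y_{i,j}$.

Now consider the game in which player $i$ chooses $y_i$ to maximize
$$\sum_j\int_{y_{i,j}}^{y_{i,j+1}}W_{i,j}(v_i(x),y)\,dx.$$
This payoff is continuous. It is concave in $y_i$ by the preceding argument, since $A_{i,j}$ does not depend on $y_i$. The strategy sets are compact and convex, so the game has a Nash equilibrium [Ros65].

By concavity of $\ell$, the largest $j$ maximizing $W_{i,j}(v,y)$ is non-decreasing in $v$. Player $i$ can therefore attain the pointwise maximum with a feasible $y_i$. Hence $R=0$ at the equilibrium. ∎

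**Step 3: Minimization.** We use the ellipsoid method in its oracle form [GLS88, Theorem 4.3.13]. Given a full-dimensional rational polytope and a convex function that can be evaluated to any requested precision, it solves the weak minimization problem in time polynomial in the input size and the number of bits of accuracy. For a Lipschitz function whose constant has polynomial bit length, this gives a point of the polytope with near-minimal value.

Extend $v_i$ by constants outside $[-\lambda,0]$. Then (10) is a convex function on all of $\mathbb R^{nm}$, with such a Lipschitz constant.

To evaluate it, substitute $x=\log\tilde\Phi_i(v)$. Split $[0,1]$ at the breakpoints of the density, the points $b_j+\delta$, the jumping points, and the at most $m$ points where the maximizing index changes. The last points can be approximated by bisection, since the differences $W_{i,j}-W_{i,j'}$ are monotone in $v$.

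On each piece, the integrand is a sum of affine functions and logarithms of affine functions, divided by an affine function. The denominators and the arguments of the logarithms lie in $[\delta,1]$. Split each piece into $O(\lambda)$ parts on which these quantities vary by a factor of at most $3/2$. On each part the Taylor series converge geometrically and can be integrated term by term.

We thus obtain, in polynomial time, a rational $y\in P$ with $R(y)\le\delta$.

**Step 4: Rounding.** The measure $d\log\tilde\Phi_i$ dominates $d\Phi_i$. So each bidder's expected logarithmic regret under $s$ is at most $\delta$. By (9), she overbids with probability at most $\delta$.

Replace each $\tau_{i,j}$ by $\max(\tau_{i,j},b_j)$ and round upward to a sufficiently fine rational grid, preserving the order. This gives a monotone profile $s'$ without overbidding, in which each $s_i'$ differs from $s_i$ with probability at most $2\delta$. By (8), its winning probabilities are $2^{A_{i,j}(y)}\pm3n\delta$.

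Take a value $v$ with $s_i'(v)=s_i(v)=b_j$. By the bounds on $2^{\ell}$, the regret under $s'$ at $v$ is at most
$$\max_{j'}2^{W_{i,j'}}-2^{W_{i,j}}+2\delta+6n\delta\ \le\ \max_{j'}W_{i,j'}-W_{i,j}+2\delta+6n\delta .$$
The inequality holds because $x\mapsto 2^x$ is $1$-Lipschitz for $x\le0$. At every other value the regret is at most $1$. The expected regret is therefore at most $5\delta+6n\delta\le\epsilon$. This proves Theorem 1.2. ∎

### 4.2 Two bids

*Proof of Theorem 1.3.* Let $q_k>0$ be the probability that $k$ bids $0$. For any tie-breaking rule,
$$\frac{X_i(0)}{X_i(b)}=\frac{\Gamma_i([n])}{\sum_{S\subseteq[n]\setminus\{i\}}\Gamma_i(S\cup\{i\})\prod_{k\in S}(1/q_k-1)} .$$
The term $S=\emptyset$ equals $1$. So this ratio lies in $[0,1]$, does not depend on $q_i$, and is non-decreasing in every other $q_k$.

The values at which $0$ is a best response for $i$ are those with $v-b\le v\,X_i(0)/X_i(b)$. They form an initial interval containing $[0,b]$. Its mass $\mu_i(q)$ is non-decreasing in $q$ and can be computed in polynomial time.

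Let $\delta=1/\lceil1/\epsilon\rceil$, and start from $q=(1,\dots,1)$. While some $i$ has $\mu_i(q)<q_i-\delta$, decrease $q_i$ by $\delta$. All coordinates remain positive. Monotonicity preserves the invariant $\mu_i(q)\le q_i$ for every $i$. After at most $n/\delta$ steps, we have $q_i-\delta\le\mu_i(q)\le q_i$ for all $i$.

Let bidder $i$ jump at the largest $\tau_i\in[0,1]$ with $\Phi_i(\tau_i)=q_i$. Then $\tau_i\ge b$, so she does not overbid. She plays a best response outside a set of values of mass at most $\delta$, so her expected regret is at most $\epsilon$. ∎

## Appendix A: Missing proof from Section 2

*Proof of Lemma 2.2.* Let $\delta=\epsilon/(2(n+m+1))$, and let $L\ge1$ bound all densities. Interpret $\tau\in[0,1]^{nm}$ as the profile in which bidder $i$ bids $b_j$ when exactly $j$ of her coordinates lie below her value.

Put $\tilde X_{i,j}=X_i(b_j)+(j+1)\delta$. These numbers increase with $j$ in steps of at least $\delta$. The pointwise best response to them has jumping points
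$$F(\tau)_{i,j}=\min\Big\{1,\ \min_{k\ge j}\ \max_{l<j}\ \frac{b_k\tilde X_{i,k}-b_l\tilde X_{i,l}}{\tilde X_{i,k}-\tilde X_{i,l}}\Big\}\ge b_j .$$
In particular, $F(\tau)$ is a monotone profile without overbidding.

Under a $p$-coin rule, each $X_i(b_j)$ is a weighted sum of two products of CDF values. Hence $F$ is a polynomial-time computable self-map of the cube, with a Lipschitz constant of polynomial bit length. Finding $\tau$ with $\|F(\tau)-\tau\|_\infty\le\delta/(mL)$ is therefore in PPAD [EY10].

For such a $\tau$, each bidder's strategies under $\tau$ and $F(\tau)$ differ with probability at most $\delta$. The winning probabilities under $F(\tau)$ are then within $(n+m+1)\delta$ of $\tilde X$. So the regret under $F(\tau)$ is at most $\epsilon$ at every value. ∎
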